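# The Exchange Rate Between Pointwise Maximal Leakage and Local Differential Privacy for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what level of local differential privacy (LDP) is needed to match mechanisms whose pointwise maximal leakage (PML) is at most $\varepsilon$ under all priors with minimum mass at least $c$ on $N$ symbols, where $0<c<1/N$. The data entries are randomized separately. They may be dependent, provided the bound $c$ holds for each entry conditionally on the others. For non-interactive protocols, we determine the required level up to a universal constant factor. It is finite exactly when $\varepsilon<-\log(\lfloor N/2\rfloor c)$, which for even $N$ means that the worst-case Dobrushin coefficient is less than one. At a constant multiple of this level, explicit LDP mechanisms reproduce every estimator with the same bias, no larger variance and no extra samples. Below a constant fraction of it, there are testing problems that PML solves from one record of $d$ entries, while even interactive LDP needs $e^{\Omega(d)}$ records. For interactive PML protocols, we find the exact limit of the required level as $N\to\infty$ with $Nc=\alpha$ fixed. It is $\log\frac{1-\alpha}{e^{-\varepsilon}-\alpha}$ if $\alpha<e^{-\varepsilon}$, and infinite otherwise.

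## I. Introduction

A local privacy mechanism is a Markov kernel $K$ that a party applies to its value before releasing it. The kernel satisfies *$\lambda$-local differential privacy* ($\lambda$-LDP) if
$$K(y|x)\le e^{\lambda}K(y|x')\qquad\text{for all }x,x',y.$$
Equivalently, its pointwise maximal leakage (PML) is at most $\lambda$ under every prior [4], [5]. Grosse, Saeidian, Oechtering and Skoglund [1] require a leakage bound $\varepsilon$ only under priors that give mass at least $c$ to each of the $N$ symbols. This guarantee, called $(\varepsilon,c)$-PML, admits kernels with zero entries. For instance, the *exclusion kernel*
$$K(y|x)=\frac{\mathbb 1\{y\ne x\}}{N-1}\tag{1}$$
satisfies it with $\varepsilon=-\log((N-1)c)$, but has no finite LDP level. The main result of [1] bounds the Dobrushin coefficient of every $(\varepsilon,c)$-PML kernel by
$$\Xi=\min\left\{\frac{e^\varepsilon-1}{e^\varepsilon(1-Nc)+1},\,1\right\}.\tag{2}$$

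The purpose of this relaxation is better statistical performance. For i.i.d. data and small $\varepsilon$, the sample complexities of binary testing and mean estimation scale as $\Xi^{-2}$ [2]. Since $\Xi$ is then of order $\varepsilon$, these rates agree with those of $\varepsilon$-LDP up to constants. This leaves open what the relaxation is worth in general: *which level of LDP does as well as $(\varepsilon,c)$-PML on every estimation problem?*

We study this question for dependent data, such as the members of a household or the readings of a sensor network. Here a small loss per entry can accumulate. One can remove the zeros of (1) by reporting a uniform symbol with probability $t$, but this shrinks an interaction among $d$ entries by the factor $(1-t)^d$. It is therefore not clear that any finite level suffices.

### A. Contributions

Assume that every entry has conditional mass at least $c$ on each symbol, given the other entries. We call the infimum of the LDP levels that lose nothing in bias or variance the *exchange rate* $\lambda^\star$.

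For non-interactive protocols, Theorem 1 determines $\lambda^\star$ up to a universal factor for all $N\ge2$, $0<c<1/N$ and $\varepsilon>0$. For even $N$ it also gives
$$\log\frac{1+\Xi}{1-\Xi}\;\le\;\lambda^\star\;\le\;\log\frac{1+\Xi}{1-\Xi}+3\varepsilon+3 .$$
The Dobrushin coefficient thus decides whether the zeros can be removed without statistical loss. For interactive protocols, Theorem 4 gives the exact rate in the limit of large alphabets. In that limit, the only sufficient LDP levels are those that the PML mechanisms already satisfy.

Every lower bound comes with a separation of one record against exponentially many. The separating testing problems are constructed for this purpose. Proofs not given in the main text are in the appendices.

## II. Preliminaries

The alphabet $\mathcal X$ has $N\ge2$ symbols, $\mu$ is the uniform distribution on it, and $h=\lfloor N/2\rfloor$. Throughout, $\varepsilon>0$, $0<c<1/N$ and $\alpha=Nc$. We write $q(f)=\sum_xq(x)f(x)$ and $Kg(x)=\sum_yK(y|x)g(y)$. The *columns* of $K$ are the functions $k_y=K(y|\cdot)$. Output alphabets are finite, zero columns are discarded, and logarithms are natural. We set $u_+=\max\{u,0\}$ and $\log(u/0)=\infty$ for $u>0$.

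### A. Pointwise Maximal Leakage

Under a prior $q$ of full support, the PML of an output $y$ is $\log(\max k_y/q(k_y))$ [4]. Let $\mathcal Q(c)$ be the set of priors with $\min q\ge c$. These are the priors $\alpha\mu+(1-\alpha)q'$ with $q'$ arbitrary. Hence $K$ satisfies $(\varepsilon,c)$-PML if and only if each column $k$ satisfies
$$\max k\le e^\varepsilon\min_{q\in\mathcal Q(c)}q(k)=e^\varepsilon\big(\alpha\,\mu(k)+(1-\alpha)\min k\big).\tag{3}$$
As in [1], $\mathcal M(\varepsilon,c)$ denotes the set of such kernels.

### B. Dependent Data and Protocols

The data are $\mathbf X=(X_1,\dots,X_m)\in\mathcal X^m$, and each entry is held by a separate party. Let
$$\mathcal F_m(c)=\{P:\ P(\mathbf x)\ge c\,P(\mathbf x_{-i})\text{ for all }i\text{ and }\mathbf x\},$$
where $P(\mathbf x_{-i})$ is the marginal probability of the entries other than $i$. These classes are convex, and are preserved by taking products and by conditioning on an entry. They contain all products of priors from $\mathcal Q(c)$.

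**Definition 1.** A *protocol* is a kernel $\Pi$ from $\mathcal X^m$ to a finite set of transcripts such that
$$\Pi(t|\mathbf x)=\prod_{i=1}^m k_{t,i}(x_i),\qquad k_{t,i}\ge0 .$$
It is *$(\varepsilon,c)$-PML* if every factor satisfies (3), and *$\lambda$-LDP* if every factor satisfies $\max k\le e^\lambda\min k$. It is *non-interactive* if $\Pi=K_1\otimes\dots\otimes K_m$. It is *sequential* if each party reports once, with the next party and its kernel determined by the earlier reports.

Every finite public discussion among the parties has this product form, including discussions in which a party speaks several times. Under any $P\in\mathcal F_m(c)$, the whole transcript of an $(\varepsilon,c)$-PML protocol leaks at most $\varepsilon$ about $X_i$ to an adversary who knows all other entries. A *record* is a vector of $d$ entries, so $n$ independent records form a data set with $m=nd$.

### C. Related Work

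Conversions between PML and LDP guarantees appear in [2] and [7]. Bun, Nelson and Stemmer [8] turn approximate LDP protocols with small slack into pure ones, at the cost of a small error in total variation. Amorino and Gloter [9] study LDP imposed separately on each component of a vector, and show that the losses of the components multiply.

Our comparison of mechanisms is a variant of the less noisy order, restricted to $\mathcal Q(c)$. Makur and Polyanskiy [10] characterize that order by $\chi^2$-divergence and give criteria for domination by a symmetric channel. Proposition 1 is a statement of this type, and its LDP level grows with $N$. The levels in Theorem 1 are bounded in terms of $\varepsilon$ and $Nc$ alone whenever $\Xi<1$.

We use several known tools. Lemma 2 adapts the tensorization argument for the less noisy order [11]. The high-privacy construction uses the hemisphere mechanism of Duchi, Jordan and Wainwright [3]. Lemma 4 combines a simulation result of Kairouz, Oh and Viswanath [12] with a $\chi^2$ version of Wyner's soft covering argument [13].

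## III. The Exchange Rate for Non-Interactive Protocols

We define success and failure of an LDP level in two strong senses.

**Definition 2.** A finite level $\lambda$ *replaces* a class of PML protocols if, for every $\Pi$ in the class, there is a $\lambda$-LDP protocol $\Pi'$ on the same $m$ entries with the following property. For every real function $g$ of the transcript of $\Pi$, there is a function $g'$ of the transcript of $\Pi'$ such that
$$\mathbb E[g'\mid\mathbf X]=\mathbb E[g\mid\mathbf X],\qquad \mathbb E_P[g'^2]\le\mathbb E_P[g^2]\quad\text{for all }P\in\mathcal F_m(c).\tag{4}$$
The *exchange rate* $\lambda^\star$ of the class is the infimum of the levels that replace it, with $\inf\emptyset=\infty$.

**Definition 3.** A finite level $\lambda$ is *separated* from a class of PML protocols if there is $\zeta>0$ such that, for all large $d$, some $P_0,P_1\in\mathcal F_d(c)$ have both of the following properties.

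1. A protocol in the class tests $P_0$ against $P_1$ from one record, with error probabilities at most $e^{-\zeta d}$.
2. Every $\lambda$-LDP protocol needs at least $e^{\zeta d}$ independent records to make both error probabilities at most $1/3$.

The constant $\zeta$ may depend on $N$, $c$, $\varepsilon$ and $\lambda$. In Definition 2, $\Pi'$ does not depend on the estimation task and $g'$ does not depend on $P$.

**Lemma 1.** Let $\Pi$ and $\Pi'$ be as in Definition 2, and restrict the data laws to $\mathcal F_m(c)$.

1. Every vector-valued estimator based on $\Pi$ has a counterpart based on $\Pi'$ with the same bias and no larger mean squared error.
2. Every binary test based on $\Pi$ has a counterpart based on $\Pi'$ whose error probability under each law is at most four times as large.
3. The $\chi^2$-divergence and the relative entropy between the transcript laws of any two data laws are at least as large for $\Pi'$ as for $\Pi$.

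By part 2, a level that is separated from a class does not replace it. To state the main result, let
$$\lambda_{\rm D}=\log\frac{1-hc}{(e^{-\varepsilon}-hc)_+},\qquad L=\min\Big\{N,\frac1\varepsilon,\frac1{1-\alpha}\Big\},\qquad\Psi=\lambda_{\rm D}+\varepsilon\sqrt L .$$
Always $\lambda_{\rm D}\ge\varepsilon$. For even $N$, (2) gives $\lambda_{\rm D}=\log\frac{1+\Xi}{1-\Xi}$. This is the level at which the largest Dobrushin coefficient of an LDP kernel, $\tanh(\lambda/2)$ [6], equals $\Xi$.

**Theorem 1.** Let $N\ge2$, $0<c<1/N$ and $\varepsilon>0$. Consider the class of non-interactive $(\varepsilon,c)$-PML protocols.

1. If $\varepsilon\ge-\log(hc)$, every finite level is separated from the class.
2. If $\varepsilon<-\log(hc)$, every level below $\Psi/16$ is separated from the class, and the level $32\Psi$ replaces it.
3. If $\varepsilon<-\log(hc)$ and $N$ is even, every level below $\lambda_{\rm D}$ is separated from the class, and the level $\lambda_{\rm D}+3\varepsilon+3$ replaces it.

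The replacing protocols are non-interactive.

We first construct the replacements and then prove the separations.

Say that a kernel $K'$ *improves* $K$ if for every $g$ there is a $g'$ with
$$K'g'=Kg,\qquad q(K'g'^2)\le q(Kg^2)\quad\text{for all }q\in\mathcal Q(c).\tag{5}$$
Let $\nu(y)=\mu(k_y)$. Adding the same constant to $g$ and $g'$ preserves (5), so it suffices to treat $g$ with $\nu(g)=0$.

**Lemma 2.** If $K_i'$ improves $K_i$ for every $i$, then $\Pi=\bigotimes_iK_i$ and $\Pi'=\bigotimes_iK_i'$ have the property (4).

Below the threshold $-\log(hc)$, any two columns of a PML kernel overlap. The next lemma turns this into a lower bound on the noise in a report.

**Lemma 3.** Suppose that $\gamma=e^{-\varepsilon}-hc>0$. Set $\kappa=\gamma e^{-\varepsilon}/2$ for even $N$, and $\kappa=\gamma^2/2$ for odd $N$. If $K\in\mathcal M(\varepsilon,c)$, $q\in\mathcal Q(c)$ and $\nu(g)=0$, then
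$$q(Kg^2)-q\big((Kg)^2\big)\ge\frac\kappa2\big(q(Kg^2)+\nu(g^2)\big).$$

Averaging two independent reports halves this noise. The variance saved pays for replacing both reports, occasionally, by dummy values. The dummy values remove the zeros.

**Theorem 2.** Let $K\in\mathcal M(\varepsilon,c)$.

1. If $\varepsilon<-\log(hc)$, then $K$ is improved by a kernel with LDP level at most $\log(4e^{2\varepsilon}/\kappa)$.
2. If $\varepsilon\le1/8$, then $K$ is improved by a kernel with LDP level at most $5\varepsilon\sqrt L$.

*Proof.* *Part 1.* Let $t=\kappa/4\le1/2$. For $\nu(g)=0$, define
$$K'(y,y'|x)=(1-t)k_y(x)k_{y'}(x)+t\,\nu(y)\nu(y'),\qquad g'(y,y')=\frac{g(y)+g(y')}{2(1-t)} .$$
Since $\mu\in\mathcal Q(c)$, we have $k_y\le e^\varepsilon\nu(y)$. Thus $K'(y,y'|x)/(\nu(y)\nu(y'))$ lies in $[t,e^{2\varepsilon}]$, which gives the stated level. Also $K'g'=Kg$, because $\nu(g)=0$.

Write $A=q(Kg^2)$, $B=\nu(g^2)$ and $V=A-q((Kg)^2)$. Lemma 3 gives $V\ge2t(A+B)$. Therefore
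$$q(K'g'^2)=\frac{2A-V}{2(1-t)}+\frac{tB}{2(1-t)^2}\le\frac{2A-V+2tB}{2(1-t)}\le A .$$

*Part 2.* Let $\phi_x(y)=k_y(x)/\nu(y)-1$, regarded as a vector in $L^2(\nu)$. By (3), $\phi_x(y)\le e^\varepsilon-1$. We also have
$$-\phi_x(y)\le\min\Big\{1,\ \frac{1-e^{-\varepsilon}}{1-\alpha},\ (N-1)(e^\varepsilon-1)\Big\}\le(e^\varepsilon-1)L .$$
The first bound in the minimum holds because $k_y\ge0$. The second follows from (3) and $\max k_y\ge\nu(y)$. The third follows from $\sum_x\phi_x(y)=0$. A centered variable with values in $[-l,u]$ has variance at most $lu$. Since $\nu(\phi_x)=0$, we obtain
$$\|\phi_x\|^2\le(e^\varepsilon-1)^2L\le v:=e^{2\varepsilon}\varepsilon^2L .$$

We now apply the hemisphere mechanism [3] to $\phi_x$. Let $G$ be a standard Gaussian vector in $L^2(\nu)$, and put
$$Z_x=\frac{\|\phi_x\|}{\sqrt v}\operatorname{sign}\langle G,\phi_x\rangle .$$
The vector $Z=(Z_x)_{x\in\mathcal X}$ takes finitely many values. Let $\omega$ be its law, and let $\vartheta=2\varepsilon\sqrt L\le2\sqrt\varepsilon\le1/\sqrt2$. Define
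$$K'(z|x)=\omega(z)(1+\vartheta z_x),\qquad g'(z)=\frac{\sqrt{\pi v/2}}{\vartheta}\,\mathbb E\big[\langle G,g\rangle\mid Z=z\big].$$
Since $\mathbb EZ_x=0$ and $|Z_x|\le1$, this is a kernel with LDP level at most $\log\frac{1+\vartheta}{1-\vartheta}\le\frac52\vartheta$. For $\nu(g)=0$,
$$K'g'(x)=\sqrt{\pi v/2}\;\mathbb E\big[\langle G,g\rangle Z_x\big]=\langle\phi_x,g\rangle=Kg(x).$$
By Jensen's inequality, and because $Z_x$ is odd in $G$,
$$K'g'^2(x)\le\frac{\pi v}{2\vartheta^2}\,\mathbb E\big[\langle G,g\rangle^2(1+\vartheta Z_x)\big]=\frac\pi8e^{2\varepsilon}\nu(g^2)\le e^{-\varepsilon}\nu(g^2).$$
Finally, $\nu(y)\le\max k_y\le e^\varepsilon q(k_y)$ for $q\in\mathcal Q(c)$, so $e^{-\varepsilon}\nu(g^2)\le q(Kg^2)$. ∎

For the separations, let
$$\mathcal B_\lambda=\{q\text{ a distribution on }\mathcal X:\ \max q\le e^\lambda\min q\}.$$
These are the posteriors that a $\lambda$-LDP report can produce from the uniform prior. The next lemma shows that any strict advantage in correlation can be amplified to a separation.

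**Lemma 4.** Let $T:\mathcal X^b\to\mathbb R$ satisfy $\mu^{\otimes b}(T)=0$. Let $S\in[-1,1]$ be a function of the transcript of an $(\varepsilon,c)$-PML protocol on $b$ entries. Suppose that, for uniform data,
$$\rho:=\mathbb E[S\,T(\mathbf X)]\;>\;\xi:=\max_{q_1,\dots,q_b\in\mathcal B_\lambda}\big|(q_1\otimes\dots\otimes q_b)(T)\big|.$$
Then $\lambda$ is separated from the class of protocols that run copies of this protocol in parallel on disjoint sets of entries.

We will use the following labeling twice. Let $r\le N/2$ be a power of two. Choose $2r$ disjoint sets $B_{j,\sigma}\subset\mathcal X$ of size $\lfloor N/(2r)\rfloor$, indexed by $j\in\{1,\dots,r\}$ and $\sigma\in\{\pm1\}$. They cover a fraction $p\ge1/2$ of $\mathcal X$. Write $(j(x),\sigma(x))$ for the label of $x$. For uncovered symbols, set $j(x)=1$ and $\sigma(x)=0$. Let $H$ be an $r\times r$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=rI$.

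**Theorem 3.** Let $r$ be the largest power of two not exceeding $\max\{1,L/2\}$. A finite level $\lambda$ is separated from the non-interactive $(\varepsilon,c)$-PML protocols if
$$\lambda<\lambda_{\rm D}-\log\frac{N-h}{h}\qquad\text{or}\qquad e^\lambda-1<2\sqrt r\,\tanh(\varepsilon/2).$$

*Proof.* *First condition.* Let $s:\mathcal X\to\{\pm1\}$ equal $+1$ on exactly $h$ symbols. Each party reports a sign $Y$ with conditional mean $\vartheta s(X)$, where $\vartheta=\tanh(\lambda_{\rm D}/2)$. This means $\vartheta=1$ when $\lambda_{\rm D}=\infty$. After scaling, each column equals $1$ on at least $h$ symbols and $e^{-\lambda_{\rm D}}$ elsewhere. Its mean under any $q\in\mathcal Q(c)$ is at least $hc+(1-hc)e^{-\lambda_{\rm D}}\ge e^{-\varepsilon}$, so (3) holds.

Take $T=\prod_{i\le b}s(x_i)-\mu(s)^b$ and $S=\prod_{i\le b}Y_i$. Then $\rho=\vartheta^b(1-\mu(s)^{2b})$. Every $q\in\mathcal B_\lambda$, including $\mu$, satisfies
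$$|q(s)|\le\tau:=\tanh\Big(\frac\lambda2+\frac12\log\frac{N-h}h\Big)<\vartheta .$$
Hence $\xi\le2\tau^b<\rho$ for large $b$, and Lemma 4 applies.

*Second condition.* Let $a=\tanh(\varepsilon/2)$. We use a softened exclusion kernel whose outputs are the $2r$ labels:
$$K(j,\sigma|x)=\begin{cases}\dfrac{1+a}{2r}-a\,\mathbb 1\{x\in B_{j,\sigma}\},&\sigma(x)\ne0,\\[6pt]\dfrac1{2r},&\sigma(x)=0.\end{cases}$$
The choice of $r$ gives $(2r-1)a\le1$ and $(2r-1)(1-\alpha)\le1$. A column multiplied by $2r$ has maximum $1+a$, mean $1$ under $\mu$, and minimum $1-(2r-1)a\ge0$. The right side of (3) is then at least $e^\varepsilon(1-a)=1+a$. Thus $K\in\mathcal M(\varepsilon,c)$.

Define
$$T(\mathbf x)=\prod_{i=1}^b\sigma(x_i)\prod_{i=1}^{b-1}H\big(j(x_i),j(x_{i+1})\big),$$
which has mean zero under $\mu^{\otimes b}$. Let $S$ be $(-1)^b$ times the same expression evaluated at the reported labels. For any function $f$,
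$$\sum_{j,\sigma}K(j,\sigma|x)\,\sigma f(j)=-a\,\sigma(x)f(j(x)).$$
Therefore $\mathbb E[S\mid\mathbf X]=a^bT(\mathbf X)$, and $\rho=(ap)^b$.

For $q_i\in\mathcal B_\lambda$, let $D_i$ be the diagonal matrix with entries $q_i(B_{j,+1})-q_i(B_{j,-1})$. Since $\max q_i-\min q_i\le(e^\lambda-1)/N$, its operator norm is at most $p(e^\lambda-1)/(2r)$. As $\|H\|=\sqrt r$,
$$\big|(q_1\otimes\dots\otimes q_b)(T)\big|=\big|\mathbf 1^\top D_1HD_2\cdots HD_b\mathbf 1\big|\le\sqrt r\left(\frac{p(e^\lambda-1)}{2\sqrt r}\right)^b .$$
For large $b$ this is less than $\rho$, and Lemma 4 applies again. ∎

*Proof of Theorem 1.* Part 1 follows from the first condition of Theorem 3, since $\lambda_{\rm D}=\infty$. Now assume $\lambda_{\rm D}<\infty$. Since $hc\le1/2$, we have $1/\gamma\le2e^{\lambda_{\rm D}}$.

For even $N$, the first level in Theorem 2 is at most $\lambda_{\rm D}+3\varepsilon+\log16$. Lemma 2 and the first condition of Theorem 3 then give part 3.

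For the replacement in part 2, use the second level in Theorem 2 if $\varepsilon\le1/8$. Otherwise use the first. Since $\kappa\ge\gamma^2/2$ and $\lambda_{\rm D}\ge\varepsilon>1/8$, it is at most $\log32+2\varepsilon+2\lambda_{\rm D}\le32\lambda_{\rm D}$.

For the separation in part 2, suppose first that $\lambda_{\rm D}\ge2$. Then $\varepsilon\sqrt L\le\sqrt\varepsilon\le\lambda_{\rm D}$. The first condition of Theorem 3 covers all levels below $\lambda_{\rm D}-\log2\ge\Psi/4$.

Suppose instead that $\lambda_{\rm D}<2$. From
$$1-e^{-\lambda_{\rm D}}=\frac{1-e^{-\varepsilon}}{1-hc}\le2\varepsilon$$
we get $\lambda_{\rm D}\le5\varepsilon$. Put $u=\varepsilon\sqrt r$. Then $u\le2$, and $\Psi\le7u$ because $L\le4r$. Also $2\tanh(\varepsilon/2)\ge3\varepsilon/4$ for $\varepsilon\le2$. The second condition therefore covers all levels below $\log(1+3u/4)\ge0.45u\ge\Psi/16$. ∎

**Remark 1.** The use of second moments in (4) is essential. If $K'$ were as good as $K$ for every loss function, Blackwell's theorem would make $K$ a post-processing of $K'$. Then $K$ would itself satisfy the LDP guarantee of $K'$.

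**Example 1 (High privacy).** Let $\varepsilon\le1/8$, $Nc=e^{-\varepsilon}$ and $N\ge1/\varepsilon$. Then $L=1/\varepsilon$, and Theorem 1 gives $\lambda^\star=\Theta(\sqrt\varepsilon)$. The Dobrushin coefficient is only $O(\varepsilon)$. In this regime, PML is worth much more than its contraction of total variation suggests.

**Example 2 (Bounds on the marginals only).** The conditional bound defining $\mathcal F_m(c)$ cannot be weakened to a bound on the marginals. Let $N\ge3$ and $\varepsilon=-\log((N-1)c)<-\log(hc)$. Consider estimating $P(0,\dots,0)$ with root mean squared error $\delta<1/(3N)$, where $P$ is a law on $\mathbb Z_N^d$ with uniform marginals.

We use two results of Polyanskiy, Suresh and Wu [14, Thms. 1 and 3, Remark 10]; see also [15]. Both concern the probability of the all-zero string under an unknown law on $\{0,1\}^d$.

- If each one is retained with probability $u\le1/2$, then $O(\delta^{-2(1-u)/u})$ samples suffice, and the estimator needs only the number of retained ones.
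- If each bit is flipped with a fixed probability in $(0,1/2)$, then any fixed error below $1/3$ requires $\exp(\Omega(d^{1/3}))$ samples.

Under the kernel (1), a record with $w$ nonzero entries yields $\operatorname{Bin}(w,1/(N-1))$ reports equal to zero. Hence $O(\delta^{-2(N-2)})$ records suffice, for every $d$. A similar reduction is used for Pauli channels in [16].

For LDP, take $\mathbf X=(U+B_1,\dots,U+B_{d-1},U)$, where $B$ has an arbitrary law on $\{0,1\}^{d-1}$ and $U$ is independent and uniform. Then $P(0,\dots,0)=\Pr(B=0)/N$. Given the shifts $U$, Lemma 5 in Appendix D shows that any $\lambda$-LDP transcript can be generated from the bits $B_i$, each flipped with probability $1/(1+e^\lambda)$. Every fixed finite level therefore needs $\exp(\Omega(d^{1/3}))$ records.

## IV. Extension to Interactive Protocols

The kernels of Theorem 2 estimate functions of a report, but they do not reproduce the report itself. This matters when one report selects the mechanism for a later party. On large alphabets, two rounds are enough to raise the exchange rate to the largest value it could have.

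**Theorem 4.** Fix $\varepsilon>0$ and $\alpha\in(0,1)$, let $c=\alpha/N$, and set
$$\lambda_{\rm C}=\log\frac{1-\alpha}{(e^{-\varepsilon}-\alpha)_+}.$$

1. If $\lambda_{\rm C}<\infty$, every $(\varepsilon,c)$-PML protocol is $\lambda_{\rm C}$-LDP.
2. For every $\lambda<\lambda_{\rm C}$ and all $N\ge N_0(\varepsilon,\alpha,\lambda)$, the level $\lambda$ is separated from the sequential $(\varepsilon,c)$-PML protocols with two rounds.

Consequently, the exchange rates of two-round, sequential and general protocols all tend to $\lambda_{\rm C}$ as $N\to\infty$.

*Proof.* Part 1 is the elementary conversion obtained by inserting $\mu(k)\le\max k$ in (3). For part 2, we construct $T$ and $S$ for Lemma 4.

*A posterior that LDP cannot reach.* Choose $w$ with $e^{-\lambda_{\rm C}}<w<e^{-\lambda}$. Then $\alpha+(1-\alpha)w>e^{-\varepsilon}$. So there is $u_0\in(0,1/2)$ with
$$\alpha(1-u_0)+(1-\alpha)w\ge e^{-\varepsilon}.$$
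For large $N$, take $E\subset\mathcal X$ with $u=\mu(E)\in[u_0/2,u_0]$. Let $k$ equal $w$ on $E$ and $1$ elsewhere. Define a binary kernel by $K(1|x)=(1-e^{-\varepsilon})k(x)$. This column satisfies (3) by the choice of $u_0$. The other column takes values in $[e^{-\varepsilon},1]$. Thus $K\in\mathcal M(\varepsilon,c)$.

Under the uniform prior, the posterior probability of $E$ given $Y=1$ is $u_1$, while every $q\in\mathcal B_\lambda$ has $q(E)\ge u_2$, where
$$u_1=\frac{uw}{uw+1-u}<u_2=\frac{ue^{-\lambda}}{ue^{-\lambda}+1-u}.$$
Put $F_0=1$ and $F_1=1+u_2-\mathbb 1_E$. Then
$$0\le q(F_y)\le1\qquad\text{for all }q\in\mathcal B_\lambda,\ y\in\{0,1\}.\tag{6}$$
In contrast, for uniform $X$ and its report $Y$,
$$\mathbb E[F_Y(X)]=1+\Pr(Y=1)(u_2-u_1)\ge1+\eta .\tag{7}$$
Here $\eta>0$ can be chosen independently of $N$, by continuity in $u\in[u_0/2,u_0]$.

*Using the reports as an address.* Choose an integer $b$ such that
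$$\tfrac14\tanh^2(\varepsilon/2)(1+\eta)^b>e^\lambda .$$
Let $r=2^b$ and assume $N\ge2r$. Take the labeling of Section III, and index the rows of $H$ by $\mathbf y\in\{0,1\}^b$. The functions $\chi_{\mathbf y}(x)=\sigma(x)H(\mathbf y,j(x))$ have mean zero and are orthogonal in $L^2(\mu)$, with $\mu(\chi_{\mathbf y}^2)=p\in[1/2,1]$. On $b+2$ entries, define
$$T(\mathbf x)=\sum_{\mathbf y\in\{0,1\}^b}\Big(\prod_{i=1}^bF_{y_i}(x_i)\Big)\chi_{\mathbf y}(x_{b+1})\chi_{\mathbf y}(x_{b+2}).$$
This function has mean zero under uniform data.

In the first round, the first $b$ parties report through $K$, which produces $\mathbf Y$. In the second round, each of the last two parties reports a sign with conditional mean $\tanh(\varepsilon/2)\chi_{\mathbf Y}(X_i)$. These kernels are $\varepsilon$-LDP, so they satisfy (3). Let $S$ be the product of the two signs. By orthogonality, only the term $\mathbf y=\mathbf Y$ contributes to $\mathbb E[ST]$. Then (7) gives
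$$\rho=p^2\tanh^2(\varepsilon/2)\,\big(\mathbb E[F_Y(X)]\big)^b>e^\lambda .$$

For $q\in\mathcal B_\lambda$, Bessel's inequality gives
$$\sum_{\mathbf y}q(\chi_{\mathbf y})^2\le\mu\big((Nq)^2\big)\le N\max q\le e^\lambda .$$
By (6) and the Cauchy–Schwarz inequality, for all $q_1,\dots,q_{b+2}\in\mathcal B_\lambda$,
$$\big|(q_1\otimes\dots\otimes q_{b+2})(T)\big|\le\sum_{\mathbf y}|q_{b+1}(\chi_{\mathbf y})|\,|q_{b+2}(\chi_{\mathbf y})|\le e^\lambda .$$
Thus $\xi<\rho$. Parallel copies of this protocol still use two rounds, so Lemma 4 completes the proof. ∎

When $\lambda_{\rm D}<\infty=\lambda_{\rm C}$, the alphabet in Theorem 4 must grow with $\lambda$. For fixed $N$, one mechanism replaces all sequential protocols at once.

**Proposition 1.** If $\varepsilon<-\log(hc)$, every sequential $(\varepsilon,c)$-PML protocol is replaced, in the sense of (4), by non-interactive $N$-ary randomized response of level at most $\log(32N)+2\lambda_{\rm D}$.

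**Remark 2.** For fixed $N$, the sequential and non-interactive exchange rates are therefore finite for the same values of $\varepsilon$. For fixed $\alpha$ and $-\log\alpha\le\varepsilon<\log(2/\alpha)$, the non-interactive rate is bounded in $N$. The sequential rate tends to infinity and is at most $\log N+O(1)$. We do not determine its order of growth.

**Example 3 (One further round).** In the setting of Example 1, $\alpha=e^{-\varepsilon}$ and $\lambda_{\rm C}=\infty$. Every non-interactive PML protocol is replaced at the LDP level $5\sqrt\varepsilon$. With two rounds, any fixed LDP level needs exponentially many records on some problem that PML solves from one, once $N$ is large enough. This holds however small $\varepsilon$ is.

## Appendix A: Proof of Lemma 1

For part 1, apply (4) to each coordinate of the estimator.

For part 2, let $g\in\{0,1\}$ be the decision and $\theta\in\{0,1\}$ the correct answer. Threshold $g'$ at $1/2$. By Markov's inequality, the error probability is at most
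$$4\,\mathbb E(g'-\theta)^2\le4\,\mathbb E(g-\theta)^2=4\Pr(g\ne\theta).$$

For part 3, write $\Pi P$ for the transcript law. The identity
$$\chi^2(\Pi P\|\Pi Q)=\sup_g\big\{2\,\mathbb E_P[g]-\mathbb E_Q[g^2]\big\}-1$$
and (4) give the claim for $\chi^2$-divergence. The claim for relative entropy follows from the convexity of $\mathcal F_m(c)$ and the representation [17]
$$D(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-s)P+sQ\big)\,\frac{ds}s .\qquad∎$$

## Appendix B: Proof of Lemma 2

We replace the kernels one at a time. Write the current statistic as $g(Y_i,W)$, where $W$ collects the reports of the parties other than $i$. For each value $w$, let $g'(\cdot,w)$ be the function that (5) associates with $g(\cdot,w)$. The first relation in (5) shows that the conditional mean given $\mathbf X$ is unchanged.

The reports $W$ depend on the data only through $\mathbf X_{-i}$. Hence, given $(\mathbf X_{-i},W)$, the entry $X_i$ has law $P(\cdot\mid\mathbf X_{-i})\in\mathcal Q(c)$. By the second relation in (5), the conditional second moment does not increase. Take expectations and repeat for $i=1,\dots,m$. ∎

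## Appendix C: Proof of Lemma 3

We first show that any two columns $k,k'$ satisfy
$$q(kk')\ge\kappa\,(\max k)(\max k').\tag{8}$$
Scale both to have maximum one. If $\min k\ge\gamma/2$, then (3) gives
$$q(kk')\ge\frac\gamma2\,q(k')\ge\frac{\gamma e^{-\varepsilon}}2\ge\kappa .$$
The same holds if $\min k'\ge\gamma/2$.

Otherwise, (3) gives $c\sum_xk(x)\ge e^{-\varepsilon}-\gamma/2=hc+\gamma/2$, and likewise for $k'$. Both columns thus have sum at least $h+s$, where $s=\gamma/(2c)$. We use $q(kk')\ge c\sum_xk(x)k'(x)$ in three cases.

- If $N=2h$, the inequality $kk'\ge k+k'-1$ gives $\sum kk'\ge2s$. Hence $q(kk')\ge\gamma$.
- If $N=2h+1$ and $s\ge1$, the same inequality gives $\sum kk'\ge2s-1\ge s$. Hence $q(kk')\ge\gamma/2$.
- If $N=2h+1$ and $s<1$, decrease entries until both sums equal $h+s$. On the polytope $\{k\in[0,1]^N:\sum k=h+s\}$, the bilinear form $\sum kk'$ is minimized at a pair of vertices. Each vertex has $h$ entries equal to $1$ and one equal to $s$. Two such supports intersect, so $\sum kk'\ge s^2$. Hence $q(kk')\ge\gamma^2/(4c)\ge\gamma^2/2$.

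This proves (8). Since $\max k_y\ge q(k_y)$ and $\max k_{y'}\ge\nu(y')$,
$$
\begin{aligned}
q(Kg^2)-q\big((Kg)^2\big)&=\frac12\sum_{y,y'}q(k_yk_{y'})\big(g(y)-g(y')\big)^2\\
&\ge\frac\kappa2\sum_{y,y'}q(k_y)\nu(y')\big(g(y)-g(y')\big)^2 .
\end{aligned}
$$
The last sum equals $q(Kg^2)+\nu(g^2)$, because $\nu(g)=0$. ∎

## Appendix D: Proof of Lemma 4

We need the following form of the simulation result in [12], and include its proof.

**Lemma 5.** Let $0<a\le1$. Suppose that a kernel with input $v\in\{\pm1\}^J$ has the form
$$\Pi(t|v)=\Pi_0(t)\prod_{j=1}^J\big(1+v_ja_j(t)\big),\qquad \Pi_0\ge0,\quad|a_j|\le a .$$
Then it is a post-processing of independent signs $Z_1,\dots,Z_J$ with means $av_j$.

*Proof.* The sum $\sum_t\Pi(t|v)$ is multilinear in $v$ and equals one on $\{\pm1\}^J$. It therefore equals one on $\mathbb R^J$. Thus $\Pi_0(t)\prod_j(1+z_ja_j(t)/a)$ is nonnegative and sums to one for each $z\in\{\pm1\}^J$. It defines a kernel whose average over $Z$ is $\Pi(t|v)$. ∎

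*The two hypotheses.* Scale $T$ so that $|T|\le1$. Replacing $T$ and $S$ by their products over $l$ disjoint blocks raises both $\rho$ and $\xi$ to the power $l$. After enlarging $b$, we may therefore assume $\xi\le\rho/8$.

Put $\theta=(1-\alpha)/2$ and $\varrho=\theta\rho$. For $v\in\{\pm1\}$, let $Q_v=(1+v\theta T)\mu^{\otimes b}$. Under $Q_v$, each conditional probability of an entry given the others is at least
$$\frac{1-\theta}{N(1+\theta)}\ge\frac{1-2\theta}N=c .$$
So $Q_v\in\mathcal F_b(c)$.

Let $k=\lfloor d/b\rfloor$ and $M=\lceil e^{k\varrho^2/16}\rceil$. Let $\mathcal C$ be a list of $M$ words in $\{\pm1\}^k$, to be chosen below. Given a word $v$, draw a record as $k$ independent blocks with laws $Q_{v_1},\dots,Q_{v_k}$, and fill the remaining entries independently and uniformly. Under $P_0$, the word is uniform on $\{\pm1\}^k$, so that $P_0=\mu^{\otimes d}$. Under $P_1$, it is uniform on the list $\mathcal C$. By closure under products and mixtures, both laws lie in $\mathcal F_d(c)$.

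*One record suffices under PML.* Run the given protocol on each block. Let $\bar S_j$ be the statistic of block $j$ minus its mean under uniform data. Under $Q_{v_j}$, it has mean $v_j\varrho$. Decide for $P_1$ if
$$\max_{v\in\mathcal C}\sum_{j=1}^kv_j\bar S_j\ge\frac{k\varrho}2 .$$
By Hoeffding's inequality, the error probability is at most $Me^{-k\varrho^2/8}$ under $P_0$ and at most $e^{-k\varrho^2/8}$ under $P_1$. Both are at most $2e^{-k\varrho^2/16}$, for any list $\mathcal C$.

*LDP needs exponentially many records.* Consider any $\lambda$-LDP protocol on $n$ records, and let $\Pi_0$ be its transcript law under uniform data. Condition on all $nk$ signs $v_j$. By the product form in Definition 1, the transcript has probability
$$\Pi_0(t)\prod_{j=1}^{nk}\big(1+v_ja_j(t)\big),\qquad a_j(t)=\theta\Big(\bigotimes_{i\in\text{block }j}q_{t,i}\Big)(T),$$
where $q_{t,i}\in\mathcal B_\lambda$ is the factor $k_{t,i}$ normalized to sum to one. Hence $|a_j|\le\theta\xi\le a:=\varrho/8$. By Lemma 5, the transcript is a post-processing of signs $Z_j$ with conditional means $av_j$. The post-processing is the same under both hypotheses.

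Let $R_0$ and $R_1$ be the laws of the $k$ signs $Z_j$ of one record under $P_0$ and $P_1$. These laws do not depend on the protocol. The law $R_0$ is uniform, and
$$\chi^2(R_1\|R_0)=\frac1{M^2}\sum_{v,v'\in\mathcal C}\ \prod_{j=1}^k\big(1+a^2v_jv_j'\big)-1 .$$
If the words of $\mathcal C$ are independent and uniform, this has expectation
$$\frac{(1+a^2)^k-1}M\le e^{-3k\varrho^2/64}.$$
Fix a list for which $\chi^2(R_1\|R_0)$ is at most this bound.

Relative entropy is at most $\chi^2$-divergence and adds over records. By data processing and Pinsker's inequality, the two transcript laws are within total variation distance $\big(\tfrac n2e^{-3k\varrho^2/64}\big)^{1/2}$. Error probabilities of at most $1/3$ require distance at least $1/3$. Therefore
$$n\ge\tfrac29\,e^{3k\varrho^2/64}.$$
Since $k=\lfloor d/b\rfloor$, Definition 3 holds with $\zeta=\varrho^2/(32b)$. ∎

## Appendix E: Proof of Proposition 1

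Let $t=\kappa/4$ and $R(z|x)=(1-t)\mathbb 1\{z=x\}+t/N$. Its LDP level is at most $\log(N/t)\le\log(32N)+2\lambda_{\rm D}$.

We first show that $R$ improves every $K\in\mathcal M(\varepsilon,c)$. Given $g$ with $\nu(g)=0$, put $f=Kg$ and $g'=f/(1-t)$. Then $\mu(f)=0$, so $Rg'=f$. Jensen's inequality gives $\mu(f^2)\le\nu(g^2)$. With $A$, $B$ and $V$ as in the proof of Theorem 2, Lemma 3 gives
$$q(Rg'^2)=\frac{q(f^2)}{1-t}+\frac{t\,\mu(f^2)}{(1-t)^2}\le\frac{A-V+2tB}{1-t}\le A .$$

We now show by induction on $m$ that $R^{\otimes m}$ replaces every sequential protocol. The case $m=1$ has just been proved. Suppose that party $i$ reports first, through a kernel $K$.

For each value $y$ of its report, the rest of the protocol is sequential on $m-1$ entries. The induction hypothesis replaces the corresponding statistic by a function $g'_y$ of their randomized responses $\mathbf Z_{-i}$. Given $X_i$ and $Y=y$, the law of $\mathbf X_{-i}$ lies in $\mathcal F_{m-1}(c)$. Hence $g'_Y(\mathbf Z_{-i})$ has the same conditional mean given $\mathbf X$ as the original statistic, and no larger second moment.

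This new statistic belongs to the non-interactive protocol that applies $K$ to entry $i$ and $R$ to the others. Lemma 2 now replaces $K$ by $R$. ∎
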